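# Observer-Based Consensus under DoS Attacks: When Is Holding Possible?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In zooming-in and holding consensus, an uncertain agent that is cut off by a Denial-of-Service (DoS) attack is kept in place by an extended state observer (ESO). This paper asks which observers and controllers can do so. We first consider ESOs with continuous injection terms of at most linear growth, the last of which preserves sign. Under the unsaturated holding law, such an ESO is free of drift if and only if a weighted sum of its other injections is a constant multiple of the last one. Otherwise, a smooth periodic disturbance at one agent can send the average output to infinity. We then remove the drift with one extra feedback term. For Lipschitz, exponentially input-to-state stable ESOs of gain $1/\varepsilon$, connected undirected graphs and compact sets of initial states, 3-level quantization gives consensus error $O(\varepsilon^2)$ under every network-wide attack that is not permanent. Finally, we consider real-analytic output-feedback loops of any order whose equilibria form a connected, exponentially attracting manifold. Either arbitrarily small disturbances dislodge a generic equilibrium, or a controller started at rest erases the agent's initial state throughout a connected part of the basin of attraction. This dichotomy fails for $C^\infty$ controllers.

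## I. Introduction

An agent that loses contact with its neighbors must decide what to do until contact is restored. Ran, Feng, Li and Xie [1] proposed that it should stand still. In their scheme an ESO estimates the unknown dynamics, the control cancels the estimate, and the quantizer stops zooming for the duration of a DoS attack. Ideally, the attack then only postpones the consensus iteration.

Standing still is demanding for an uncertain agent. The held variable has no explicit restoring feedback, so it integrates the estimation error. Communication does not remove the problem, since a leaderless protocol does not regulate the network average. What matters is therefore whether the *integral* of the estimation error stays bounded.

### A. Literature Review

Average consensus with a finite-level quantizer and a decaying scaling function is due to Li *et al.* [2]. It was extended to linear agents under DoS attacks in [3] and to uncertain nonlinear agents in [4]. The work [1] treats both difficulties, with three levels and attacks of bounded length. Recent contributions address finite-bit averaging on directed graphs [5] and cooperative output regulation under DoS attacks [6]. Drift caused by biased sensing or actuation is studied in [7].

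The closest result to ours is [1, Proposition 1], which bounds the integrated error of a *linear* ESO on all time intervals. The same paper suggests a nonlinear gain when measurements are noisy. Nonlinear designs include Han's ESO [8], the observers of Guo and Zhao [9], two-slope gains [10] and sliding-mode differentiators [11]. Their convergence theorems bound the estimation error pointwise, which leaves the integral undecided when the error persists.

Our necessity results are related to internal model principles for synchronization [12] and adaptation [13]. Those principles start from exact asymptotic regulation, whereas we start from boundedness or stability. The mechanism behind the drift, rectification of an oscillating input, is classical [14]. The use of thresholds to protect an analog memory appears in models of neural integrators [15]. We are not aware of an earlier characterization of the observers or controllers that can hold.

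### B. Main Contribution

*For the two classes of controllers studied here, holding requires a hidden set-point: a function of the controller state that does not react to the disturbance.* The results are as follows.

1. We characterize the drift-free ESOs among those with continuous injections satisfying a growth and a sign condition (Theorem 1). Linear ESOs pass the test. Han-type, two-slope and homogeneous ESOs fail it, the last under arbitrarily small disturbances.
2. We give a protocol that is free of drift for every Lipschitz, exponentially input-to-state stable high-gain ESO (Theorem 2). On compact sets of initial states, it improves the $O(\sqrt\varepsilon)$ bound in the proof of [1, Theorem 1] to $O(\varepsilon^2)$. It also identifies the consensus value and needs no bound on the length of the attacks.
3. We prove a dichotomy for analytic output-feedback loops with a connected, exponentially attracting manifold of equilibria (Theorem 3). Within a connected part of the basin, a controller started at rest cannot both hold and retain information about the agent's initial state.

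Section II formulates the problem. Sections III to V present the three results, Section VI gives examples in closed form, and Section VII concludes. The theorems are proved in the appendices.

## II. Preliminaries and Problem Formulation

### A. Notation

The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$, and $\mathbf 1$ is the vector of ones. For a signal, $\|\omega\|_{C^1}=\sup_t(\|\omega(t)\|+\|\dot\omega(t)\|)$. The function $\mathrm{sat}_M$ clips its argument to $[-M,M]$. The quantizer $Q$ rounds each entry to a nearest point of $\{-K,\dots,K\}$. Smooth means $C^\infty$, and analytic means real analytic. The letter $C$ denotes constants that may change from line to line.

### B. Graph Theory

The $N\ge2$ agents communicate over a graph with Laplacian $\mathcal L$ and maximum degree $d^*$. For a connected undirected graph, the eigenvalues of $\mathcal L$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$.

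### C. Problem Formulation

We use the normal form of [1]:

$$
\begin{aligned}
&\dot\rho_{ij}=\rho_{i,j+1}\quad(j<r),\qquad \dot\rho_{ir}=F_i(\rho_i,z_i,\omega_i)+u_i,\\
&\dot z_i=F_{i0}(\rho_i,z_i,\omega_i),\qquad y_i=\rho_{i1}.
\end{aligned}\tag{1}
$$

Here $\rho_i\in\mathbb R^r$, the $C^1$ functions $F_i,F_{i0}$ are unknown, and only $y_i$ is measured. Write $\rho_{i,r+1}=F_i$. Fix a Hurwitz polynomial $k(s)=\sum_{j=1}^rk_js^{j-1}$ with $k_r=1$, so that all $k_j>0$. The variable to be held is

$$h_i=\sum_{j=1}^rk_j\rho_{ij}=k(\tfrac{d}{dt})\,y_i .\tag{2}$$

An attack blocks all links at once. Let $0=t_0<t_1<\cdots$ be the successful transmission instants, which are multiples of the sampling period $T$. Given estimates $\hat h=(\hat h_1,\dots,\hat h_N)$ and scales $\beta_m>0$, the encoders and decoders compute

$$\chi_0=0,\qquad \chi_m=\chi_{m-1}+\beta_{m-1}Q\!\left(\frac{\hat h(t_m)-\chi_{m-1}}{\beta_{m-1}}\right).\tag{3}$$

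The coupling input, with gain $c>0$, is

$$v(t)=-c\mathcal L\chi_m\ \text{ on }[t_m,t_m+T),\qquad v(t)=0\ \text{ elsewhere}.\tag{4}$$

*Assumption A1:* The graph is undirected and connected. In particular, $\sum_iv_i=0$.

*Assumption A2:* The disturbances satisfy $\|\omega_i\|_{C^1}\le W$.

*Assumption A3:* For each $R_1$ there is $R_2$ such that $\|z_i(t)\|\le R_2$ whenever $\|z_i(0)\|\le R_1$ and $\|\rho_i\|,\|\omega_i\|\le R_1$ on $[0,t]$.

*Assumption A4:* Infinitely many transmissions succeed.

Each agent runs an ESO, started at zero, with injections $g_1,\dots,g_{r+1}$:

$$
\begin{aligned}
\dot{\hat\rho}_{ij}&=\hat\rho_{i,j+1}+g_j(e_{i1})\quad(j<r),\\
\dot{\hat\rho}_{ir}&=\hat\rho_{i,r+1}+g_r(e_{i1})+u_i,\qquad
\dot{\hat\rho}_{i,r+1}=g_{r+1}(e_{i1}).
\end{aligned}\tag{5}
$$

The errors $e_{ij}=\rho_{ij}-\hat\rho_{ij}$ satisfy

$$\dot e_{ij}=e_{i,j+1}-g_j(e_{i1})\quad(j\le r),\qquad \dot e_{i,r+1}=\dot F_i-g_{r+1}(e_{i1}).\tag{6}$$

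Let $\hat h_i=\sum_{j=1}^rk_j\hat\rho_{ij}$. When its saturations are inactive, the holding law of [1] is

$$u_i=v_i-\sum_{j=1}^rk_j\hat\rho_{i,j+1}.\tag{7}$$

Exact estimates would give $\dot h_i=v_i$. The departure from this ideal is

$$D_i(t)=h_i(t)-h_i(0)-\int_0^tv_i(\tau)\,d\tau .$$

*Definition 1:* The ESO is *drift-free* if, for every agent (1) and every piecewise continuous $v_i$, the function $D_i$ is bounded along every solution of (1), (5), (7) on $[0,\infty)$ along which $F_i$ and $e_i$ are bounded.

## III. Holding with Nonlinear Observers

### A. Drift-Free Observers

Put $G=\sum_{j=1}^rk_jg_j$. From (5) and (7), $\dot{\hat h}_i=v_i+G(e_{i1})$, and hence

$$D_i(t)=\int_0^tG(e_{i1})\,d\tau+\sum_{j=1}^rk_j\big(e_{ij}(t)-e_{ij}(0)\big).\tag{8}$$

*Assumption A5:* Each $g_j$ is continuous, $g_j(0)=0$, and $|g_j(s)|\le L(|s|+\ell)$ for some $L>0$ and $\ell\ge0$. Moreover, $s\,g_{r+1}(s)>0$ for $s\ne0$.

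**Theorem 1:** *Under Assumption A5, the ESO (5) is drift-free if and only if there is a constant $\kappa$ such that*

$$G(s)=\kappa\,g_{r+1}(s)\tag{9}$$

*for all $s\in\mathbb R$. More precisely:*

- *If (9) holds on an interval $I$, then $\xi_i=\hat h_i-\kappa\hat\rho_{i,r+1}$ satisfies $\dot\xi_i=v_i$ whenever $e_{i1}\in I$, and*
$$h_i-\xi_i=\sum_{j=1}^rk_je_{ij}+\kappa(F_i-e_{i,r+1}).\tag{10}$$
- *If no $\kappa$ satisfies (9) on $\mathbb R$, there is a smooth periodic $\omega$ with $\omega(0)=0$ and the following property. For $F_i=\omega$, system (6) has a periodic solution with $e_i(0)=0$ along which $D_i(t)-d\,t$ is periodic for some $d\ne0$.*
- *If $\ell=0$ and no $\kappa$ satisfies (9) on any neighborhood of zero, then $\|\omega\|_{C^1}$ and $\sup_t\|e_i(t)\|$ in the second statement can be made arbitrarily small.*

*Proof:* See Appendix A. ∎

For locally Lipschitz injections, the periodic solution is the only solution with $e_i(0)=0$.

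*Remark 1 (Hidden Set-Point):* The linear ESO of [1] has $g_j(s)=l_js/\varepsilon^j$ with $l_j>0$. It satisfies (9) with

$$\kappa(\varepsilon)=\frac1{l_{r+1}}\sum_{j=1}^rk_jl_j\varepsilon^{r+1-j}.\tag{11}$$

Since $\xi_i(0)=0$, the law (7) gives $\sum_i\xi_i\equiv0$ for all initial agent states. In [1], the average set-point can therefore change only while a saturation is active. The saturations, introduced there against peaking, are also what loads the initial data into that average.

### B. Consequences

**Corollary 1:** *Suppose Assumptions A1 and A5 hold and the ESO is not drift-free. Consider (1), (3)–(5), (7) with zero initial states, no zero dynamics, $F_1=\omega$ from Theorem 1, and $F_i=0$ for $i\ge2$. For every attack pattern, including no attack, there is a solution with*

$$\frac1N\sum_iy_i(t)=\frac{d}{Nk_1}\,t+O(1).$$

*Along this solution, $\sup|y_1-y_2|\ge c_1\Omega-c_2$ on every interval of length $\Omega\ge1$ on which $v=0$. The constants $c_1,c_2>0$ do not depend on the attack.*

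*Proof:* Take the periodic error for agent 1 and zero error for the others. Then $\sum_ih_i=d\,t+O(1)$, and the first claim follows from (2).

On an interval $[t',t'+\Omega)$ with $v=0$, (2) gives

$$(y_1-y_2)(t'+t)=d\,t/k_1+\psi(t)+O(1),$$

where $\frac d{dt}k(\frac d{dt})\psi=0$ and the $O(1)$ term is uniform. Such functions $\psi$ form a finite-dimensional space of bounded analytic functions on $[0,\infty)$, so $\sup_{[0,\infty)}|\psi|\le C\sup_{[0,1]}|\psi|$. If $|y_1-y_2|\le S$ on the interval, then $\sup|\psi|\le C(S+1)$. Consequently $|d|\Omega\le C(S+1)$. ∎

High-gain ESOs are usually written in the form [9]

$$g_j(s)=\varepsilon^{r-j}\phi_j(s/\varepsilon^r).\tag{12}$$

**Corollary 2:** *(a) If the $\phi_j$ satisfy Assumption A5 and are not all multiples of $\phi_{r+1}$, then (12) is drift-free for at most $r-1$ values of $\varepsilon>0$.*

*(b) Let $g_j(s)=l_j|s|^{\alpha_j}\mathrm{sign}(s)$ with $l_j>0$, $\alpha_j=1-j\theta$ and $0<\theta<1/(r+1)$. Then the second statement of Theorem 1 holds with arbitrarily small $\|\omega\|_{C^1}$ and $\sup\|e_i\|$.*

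*Proof:* (a) Condition (9) says that $\sum_{j\le r}k_j\varepsilon^{r-j}\phi_j$ is a multiple of $\phi_{r+1}$. If this holds for $r$ values of $\varepsilon$, inverting a Vandermonde matrix gives the same for each $\phi_j$.

(b) Distinct powers are linearly independent, so (9) fails. Take $\omega$ and $e_i$ from Theorem 1 and set $\alpha_0=1$. For $\lambda>0$, the functions $\lambda^{\alpha_{j-1}}e_{ij}(\lambda^{-\theta}t)$ solve (6) with disturbance $\lambda^{\alpha_r}\omega(\lambda^{-\theta}t)$. This disturbance has $C^1$ norm $O(\lambda^{\alpha_{r+1}})$ as $\lambda\to0$. The drift rate is $\sum_{j\le r}k_j\lambda^{\alpha_j}\bar g_j$, where $\bar g_j$ is the mean of $g_j(e_{i1})$. It is nonzero at $\lambda=1$, so some $\bar g_j\ne0$. It is therefore nonzero for all small $\lambda$. ∎

*Remark 2 (Gains with a Linear Zone):* Han's injections [8] are linear near zero and follow distinct powers elsewhere, so they violate (9). A two-slope gain of the type in [10] has slopes $l_j/\varepsilon_1^j$ and $l_j/\varepsilon_2^j$ with $\varepsilon_1\ne\varepsilon_2$. It violates (9) because (11) is strictly increasing. Both designs conserve their set-point as long as $e_{i1}$ stays in the central linear zone.

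*Remark 3 (Saturations):* The saturations of [1] do not prevent drift in the small-disturbance cases. Give all agents the same disturbance and zero initial state, so that $v\equiv0$. Since $k(\frac d{dt})\dot y_i=\sum_jk_je_{i,j+1}$, the estimates $\hat\rho_{i2},\dots,\hat\rho_{i,r+1}$ stay small. The control never saturates, while every output diverges.

Sliding-mode observers are discontinuous and fall outside Assumption A5. Measurement noise produces the same effect for them. Write $R(s)=G(s)/g_{r+1}(s)$.

**Proposition 1:** *Let the $g_j$ be arbitrary functions, and let $a,b$ satisfy $g_{r+1}(a)>0>g_{r+1}(b)$. For each $\bar n>\max\{|a|,|b|\}$ there are a constant $F_i$, an initial agent state, and a periodic noise of amplitude at most $\bar n$ added to $y_i$, for which (5), (7) admit a solution with $e_i$ periodic and*

$$D_i(t)=\frac{R(a)-R(b)}{1/g_{r+1}(a)-1/g_{r+1}(b)}\;t+O(1).$$

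*Proof:* With noise $n$, the injections in (6) and (8) are evaluated at $s=e_{i1}+n$. For $x>0$, prescribe $s$ to alternate between $a$, for a time $x/g_{r+1}(a)$, and $b$, for a time $-x/g_{r+1}(b)$. Then $g_{r+1}(s)$ has zero mean, and the mean of $G(s)$ is the stated rate.

Integrate (6) from $j=r+1$ down to $j=1$. Choose each integration constant so that the next right-hand side has zero mean, and take $e_{i1}(0)=0$. The resulting $e_i$ is periodic and uniformly bounded as $x\to0$, so $e_{i1}=O(x)$. Take $x$ small, $n=s-e_{i1}$, and $(\rho_i(0),F_i)=e_i(0)$. ∎

For the differentiator of [11], which has $\theta=1/(r+1)$, the rate is $(G(a)+G(b))/2$. Taking $b=-a/2$ shows that noise of size $\bar n$ can cause drift at a rate of order $\bar n^{1/(r+1)}$.

## IV. Quantized Consensus without Drift

### A. Protocol Design

The drift comes from the term $G(e_{i1})$ in $\dot{\hat h}_i$. The agent knows this term and can cancel it:

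$$u_i=v_i-\mathrm{sat}_M\Big(\sum_{j=1}^rk_j\hat\rho_{i,j+1}+G(e_{i1})\Big).\tag{13}$$

When the saturation is inactive, $\dot{\hat h}_i=v_i$ exactly, whatever the injections are. We may therefore take $\beta_m=\beta_0\gamma^m$, without the floor $\sqrt\varepsilon$ used in [1]. Innovation terms have been added to disturbance estimates before to improve accuracy [16]. Here the term is chosen to make $\hat h_i$ a set-point.

*Assumption A6:* The injections have the form (12), with $\phi_j$ globally Lipschitz and $\phi_j(0)=0$. There are $C_0,\mu_0>0$ such that all solutions of

$$\dot\zeta_j=\zeta_{j+1}-\phi_j(\zeta_1)\quad(j\le r),\qquad\dot\zeta_{r+1}=w-\phi_{r+1}(\zeta_1)$$

satisfy $\|\zeta(t)\|\le C_0\big(e^{-\mu_0t}\|\zeta(0)\|+\sup_{[0,t]}|w|\big)$.

The linear ESO of [1] satisfies this assumption, as does the drifting ESO of Section VI-A.

Let $C_h$ bound all $|h_i(0)|$, and let $\varrho=\max_{i\ge2}|1-cT\lambda_i|$. Choose

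$$
\begin{gathered}
0<cT<2/\lambda_N,\qquad \varrho<\gamma<1,\qquad \bar\alpha=\frac{cT\lambda_N\sqrt N}{2(\gamma-\varrho)},\\
1+2cTd^*+2cT\lambda_N\bar\alpha\le(2K+1)\gamma,\qquad
\beta_0\ge(C_h+1)\max\{1,\sqrt N/\bar\alpha\}.
\end{gathered}\tag{14}
$$

These conditions are feasible with $K=1$. For small $c$, the choice $\gamma=1-cT\lambda_2/2$ gives $\bar\alpha=\sqrt N\lambda_N/\lambda_2$, and the inequality involving $K$ holds.

### B. Convergence Analysis

The next lemma is the argument of [2], included for completeness.

**Lemma 1:** *Suppose Assumption A1 and (14) hold. Let $H_{m+1}=H_m-cT\mathcal L\chi_m$ for $m\ge1$, where $\chi_m$ is given by (3) with $H_m$ in place of $\hat h(t_m)$. If $\|H_1\|_\infty\le C_h+1$ and $h^*$ is the mean of the entries of $H_1$, then*

$$\|H_m-h^*\mathbf 1\|\le\bar\alpha\beta_{m-1},\qquad\|H_m-\chi_m\|_\infty\le\beta_{m-1}/2 .$$

*In particular, $\|c\mathcal L\chi_m\|\le\bar v:=c\lambda_N(\bar\alpha+\sqrt N/2)\beta_0$.*

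*Proof:* The case $m=1$ follows from the choice of $\beta_0$. With $\delta_m=H_m-h^*\mathbf 1$ and $\tilde\chi_m=H_m-\chi_m$,

$$\delta_{m+1}=(I-cT\mathcal L)\delta_m+cT\mathcal L\tilde\chi_m,\qquad H_{m+1}-\chi_m=(I+cT\mathcal L)\tilde\chi_m-cT\mathcal L\delta_m .$$

By induction, the first vector has norm at most $(\varrho\bar\alpha+cT\lambda_N\sqrt N/2)\beta_{m-1}=\bar\alpha\beta_m$. By (14), the second has maximum norm at most $(K+\frac12)\beta_m$. The next quantization error is thus at most $\beta_m/2$. ∎

**Theorem 2:** *Consider (1), (3)–(5), (13) with $\beta_m=\beta_0\gamma^m$. Suppose Assumptions A1 to A4, A6 and conditions (14) hold, and the initial states lie in a given compact set. For every sufficiently large $M$ there are $\varepsilon^\dagger,C>0$, independent of the attack, such that for all $\varepsilon\in(0,\varepsilon^\dagger)$:*

- *all states are bounded, and the quantizer never saturates;*
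- *there is a constant $y^*$, independent of the attack, with*
$$\limsup_{t\to\infty}|y_i(t)-y^*|\le C\varepsilon^2,\qquad\Big|k_1y^*-\frac1N\sum_jh_j(0)\Big|\le C\varepsilon\ln\frac1\varepsilon .$$

*Proof:* See Appendix B. ∎

*Remark 4 (Comparison with [1]):* The extra term also helps a linear ESO. Under (7), if $F_i$ moves from one constant value to another during a long attack, (10) shows that $h_i$ moves by $\kappa(\varepsilon)$ times that change. This displacement is of order $\varepsilon$. Under (13) with the saturation inactive, $h_i$ returns to its previous value.

## V. Holding with General Analytic Controllers

### A. Controller Class

By Remark 1, the unsaturated linear ESO holds, but its set-point ignores the initial state. We now show that this is not a feature of the ESO structure. Consider one agent during an attack, with a time-invariant output-feedback controller of any finite order:

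$$
\begin{aligned}
&\dot\rho_j=\rho_{j+1}\quad(j<r),\qquad\dot\rho_r=F(\rho)+\Psi(\eta,y)+\omega,\\
&\dot\eta=\Phi(\eta,y),\qquad y=\rho_1 .
\end{aligned}\tag{15}
$$

Let $X=(\rho,\eta)\in\mathbb R^n$, and let $f$ be the vector field for $\omega=0$.

*Assumption A7:* The functions $F,\Phi,\Psi$ are analytic. The set $\mathcal M$ is a connected embedded analytic submanifold consisting of equilibria of $f$. At each point of $\mathcal M$, the Jacobian of $f$ has $n-\dim\mathcal M$ eigenvalues with negative real part.

Let $\mathcal B$ be the set of states whose undisturbed trajectory converges to a point of $\mathcal M$, and denote that point by $\Theta(X)$. For $Y=(\rho^Y,\eta^Y)\in\mathcal M$, let $\mathcal X_Y$ be the connected component of $\{\rho:(\rho,\eta^Y)\in\mathcal B\}$ that contains $\rho^Y$. If $\mathcal B=\mathbb R^n$, then $\mathcal X_Y=\mathbb R^r$.

*Definition 2:* A point $Y\in\mathcal M$ is *held* if for each $\sigma>0$ there is $\delta>0$ such that $X(0)=Y$ and $\|\omega\|_{C^1}\le\delta$ imply $\|X(t)-Y\|\le\sigma$ for all $t\ge0$.

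### B. A Dichotomy

**Theorem 3:** *Under Assumption A7, exactly one of the following occurs.*

1. *(Drift.) There are an integer $p\ge1$ and an open dense subset of $\mathcal M$ with the following property. For each $Y$ in this subset there are $\sigma,C>0$ such that, for all small $\delta$, a smooth periodic disturbance with $\|\omega\|_{C^1}\le\delta$ moves the state from $Y$ to a distance greater than $\sigma$ within time $C\delta^{-p}\ln(1/\delta)$.*
2. *(Holding without memory.) Every $Y\in\mathcal M$ is held. If $\eta(0)=\eta^Y$ and $\rho(0)\in\mathcal X_Y$, then $\Theta(X(t))=Y$ under every continuous disturbance, for as long as the solution stays in $\mathcal B$. In particular, the undisturbed solution converges to $Y$ for every $\rho(0)\in\mathcal X_Y$.*

*In the second case, near each point of $\mathcal M$ there is an analytic function $\xi$ of $\eta$ alone such that $\xi(\eta(t))=y(0)$ along every disturbed solution that starts on $\mathcal M$ and stays near that point.*

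*Proof:* See Appendix C. ∎

### C. Discussion

*Remark 5 (One Attack Erases the Average):* Suppose each agent's loop for $v_i=0$ is in the second case, and its controller starts at $\eta^Y$. Suppose also that the encoder input is a continuous function of $X$ that vanishes at $Y$, and that $\beta_m\ge\underline\beta>0$ as in [1]. Let $\omega=0$.

Convergence to $Y$ is uniform on compact subsets of $\mathcal X_Y$, by Lemma 3 in Appendix C. After one sufficiently long initial attack, every encoder input therefore stays below $\underline\beta/2$ in magnitude. All later symbols are zero, and each agent ends at its rest state regardless of the initial data.

*Remark 6 (Role of the Hypotheses):* Section VI-B shows that analyticity cannot be weakened to smoothness. Two further restrictions are also needed, as the following examples with $F=0$ show.

The controller must start at rest. For $r=1$, the controller $\dot\eta_1=-\eta_1$, $\dot\eta_2=\eta_1(y-\eta_2)$, $u=\eta_2-y$ holds all its equilibria. Started from $\eta(0)=(1,0)$, it drives $y$ to a positive multiple of $y(0)$.

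The controller must see only the output. For $r=2$, the controller $\dot\eta=\rho_2$, $u=-\eta-\rho_2$ holds all its equilibria. Started from $\eta(0)=0$, it drives $y$ to $y(0)$.

Theorem 3 therefore says nothing against designs that sample and store the initial output.

## VI. Examples

In both examples $r=1$, $\dot y=u+\omega$ and $v=0$. The agent index is omitted.

### A. Nonlinear Example

Let $g_1(s)=2s+s\min\{s^2,1\}$ and $g_2(s)=s$. With $\phi_j=g_j$, Assumption A6 holds, because $V=\frac12\zeta_1^2-\zeta_1\zeta_2+\frac32\zeta_2^2$ satisfies $\dot V\le-\frac12\|\zeta\|^2+(3\zeta_2-\zeta_1)w$. The injections are odd, and constant disturbances are estimated without steady-state error. However, (9) fails.

For $0<a\le\frac12$, put

$$e_1=a(\cos2t-\cos t),\qquad\hat\rho_2=a\big(\tfrac12\sin2t-\sin t\big),\qquad\omega=\dot e_1+2e_1+e_1^3+\hat\rho_2 .$$

Then $e_1$ and $\hat\rho_2$ are the response to $\omega$ from the zero state, and $\|\omega\|_{C^1}=O(a)$. Under (7), $\dot y=\dot e_1+2e_1+e_1^3$, so

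$$y(t)=\tfrac34a^3t+\text{a periodic function}.$$

Under (13) with $M$ large, the same disturbance gives $y=e_1$, which is bounded.

### B. Comparative Example

Take the linear ESO $g_1(s)=2s/\varepsilon$, $g_2(s)=s/\varepsilon^2$, with $u=-S(\hat\rho_2)$ for a smooth $S$ satisfying $|S(s)|\le|s|$. Then

$$\varepsilon^2\ddot{\hat\rho}_2+2\varepsilon\dot{\hat\rho}_2+\hat\rho_2=\omega .$$

The equilibria form the line $y=\hat\rho_1$, $\hat\rho_2=0$, with eigenvalues $0,-1/\varepsilon,-1/\varepsilon$, and $\mathcal B=\mathbb R^3$. For $\omega=0$ and the observer started at zero,

$$y(\infty)=y(0)-\int_0^\infty S\big(y(0)\,t\,\varepsilon^{-2}e^{-t/\varepsilon}\big)\,dt .$$

If $|S|\le1$, splitting the integral at $t=2\varepsilon\ln(1/\varepsilon)$ gives $y(\infty)=y(0)+O(\varepsilon\ln(1/\varepsilon))$. We compare three choices.

- **$S(s)=s$.** The function $\xi=\hat\rho_1-2\varepsilon\hat\rho_2$ is conserved and the loop holds, but $y(\infty)=0$ for every $y(0)$.
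- **$S=\tanh$.** The initial output is retained approximately, but a constant disturbance $\delta>0$ gives $\dot y\to\delta-\tanh\delta>0$.
- **$|S|\le1$ and $S(s)=s$ for $|s|\le\frac12$.** The initial output is retained approximately. From an equilibrium, $|\hat\rho_2|\le\sup|\omega|$, so small disturbances see the linear loop, which holds.

The third choice is a smoothed version of the design in [1]. By Theorem 3, no analytic loop (15) that satisfies Assumption A7 with $\mathcal B=\mathbb R^n$, and whose controller starts at rest, has both of its properties.

## VII. Conclusions

We characterized when an ESO can hold an uncertain agent under the law (7). The condition is the identity (9), which linear observers satisfy and several standard nonlinear observers violate. Under Assumptions A1 to A4 and A6, one extra feedback term removes the drift and gives $O(\varepsilon^2)$ consensus with three levels on compact sets of initial states. For analytic loops satisfying Assumption A7, holding prevents a controller started at rest from recording any initial state in $\mathcal X_Y$.

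The drift results concern worst-case deterministic signals, and the drift may be slow. Sharp drift rates, random disturbances, and equilibria that attract more slowly than exponentially remain open.

## Appendix A: Proof of Theorem 1

We drop the agent index and regard $\nu=\dot F$ as the input of (6). For each $s$, the point $E(s)=(s,g_1(s),\dots,g_r(s))$ is an equilibrium for the constant input $\nu=g_{r+1}(s)$. We first connect these equilibria by a standard fixed-point method [17].

**Lemma 2:** *Under Assumption A5 there are $\tau,C>0$ with the following property. For any $s,s'$, some solution of (6) goes from $E(s)$ to $E(s')$ in time $\tau$, under a smooth input that equals $g_{r+1}(s)$ near $t=0$ and $g_{r+1}(s')$ near $t=\tau$. Along it, $|\nu|+\|e\|\le C(|s|+|s'|+\ell)$.*

*Proof:* For $\tau\le1$, rescale time to $[0,1]$ and put $x_j=\tau^{j-1}e_j$ and $\tilde\nu=\tau^{r+1}\nu$. Then

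$$x'=Ax+B\tilde\nu-\Gamma(x_1),\qquad\Gamma=(\tau^jg_j)_{j=1}^{r+1},$$

where $(A,B)$ is a chain of $r+1$ integrators. By controllability and density, there are $w_1,\dots,w_{r+1}\in C_c^\infty(0,1)$ that steer this chain from zero to a basis of $\mathbb R^{r+1}$. Fix a smooth function $\pi$ equal to $0$ near $0$ and to $1$ near $1$. We use inputs of the form

$$\tilde\nu=\tau^{r+1}\big[(1-\pi)g_{r+1}(s)+\pi g_{r+1}(s')\big]+\sum_jq_jw_j .$$

Given $\vartheta\in C[0,1]$, replace $\Gamma(x_1)$ by $\Gamma(\vartheta)$. Exactly one coefficient vector $q$ steers the resulting linear system between the rescaled endpoints. With $\Lambda=|s|+|s'|+\ell$, Assumption A5 gives

$$\|q\|+\sup\|x\|+\sup\|x'\|\le C_1\big(\Lambda+\tau\sup|\vartheta|\big),$$

where $C_1\ge1$ is independent of $\tau,s,s'$.

Take $\tau=1/(2C_1)$. The map $\vartheta\mapsto x_1$ is continuous and sends the closed ball of radius $2C_1\Lambda$ in $C[0,1]$ into an equicontinuous subset of itself. By Schauder's theorem it has a fixed point, which is the required solution. ∎

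*Proof of Theorem 1:* If (9) holds at $e_1$, then $\dot\xi=v+G(e_1)-\kappa g_{r+1}(e_1)=v$. Identity (10) follows from the definitions. If (9) holds on $\mathbb R$, then $D(t)$ is the increment of $h-\xi$, which is bounded when $F$ and $e$ are. This proves the first statement and sufficiency.

Suppose no $\kappa$ satisfies (9). Then there are $a>0>b$ with $R(a)\ne R(b)$, since otherwise $R$ would be constant on $\mathbb R\setminus\{0\}$. Use Lemma 2 to form the cycle

$$E(0)\to E(a)\to E(b)\to E(0).$$

Let $I_1$ and $I_2$ be the total integrals of $\nu$ and of $G(e_1)$ over the three transitions. For a parameter $x>|I_1|$, insert a stay of length $x/g_{r+1}(a)$ at $E(a)$ and a stay of length $-(x+I_1)/g_{r+1}(b)$ at $E(b)$. Both lengths are positive. Over the whole cycle,

$$\int\nu\,dt=I_1+x-(x+I_1)=0,\qquad\int G(e_1)\,dt=I_2-I_1R(b)+x\big(R(a)-R(b)\big).$$

The second integral vanishes for at most one $x$. Choose any other value and repeat the cycle periodically.

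The input $\nu$ is then smooth with zero mean, so $\omega(t)=\int_0^t\nu$ is smooth and periodic. By (8), $D(t)-d\,t$ is periodic, where $d\ne0$ is the mean of $G(e_1)$. Given this $e$ and any $v$, equations (1) and (7) with $F=\omega$ and $\hat\rho=\rho-e$ form a linear system for $\rho$. Its solution from $\rho(0)=0$ yields a closed-loop solution on $[0,\infty)$. This proves the second statement and necessity.

Under the hypotheses of the third statement, $a$ and $b$ can be chosen arbitrarily small. By Lemma 2 with $\ell=0$, the quantities $\sup|\nu|$, $\sup\|e\|$ and $|I_1|$ are $O(|a|+|b|)$. Moreover, $|\omega|\le3\tau\sup|\nu|+2x+|I_1|$, and $x$ can be taken arbitrarily close to $|I_1|$. ∎

## Appendix B: Proof of Theorem 2

The peaking phase is treated by the usual saturation argument [18].

*Step 1: A compact set.* Let $\bar H=C_h+2+\bar\alpha\beta_0$. By (2) and Assumptions A2 and A3, there is a compact set that contains $(\rho_i,z_i,\omega_i)$ for as long as $|h_i|\le\bar H$. Take

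$$M\ge1+\max\Big|\sum_{j=1}^rk_j\rho_{i,j+1}\Big|,$$

where the maximum is over this set and all $i$. Let $[0,t^*)$ be the largest interval on which the solution exists, $\|h\|_\infty\le\bar H$ and $\|v\|\le\bar v$. On it $|u_i|\le M+\bar v$, so $|\dot F_i|\le C$ almost everywhere. Here and below, $C$ is independent of $\varepsilon$ and of the attack.

*Step 2: The observer.* In the time variable $t/\varepsilon$, the scaled errors $\zeta_j=e_{ij}/\varepsilon^{r+1-j}$ satisfy the system of Assumption A6 with $w=\varepsilon\dot F_i$. Also $\|\zeta(0)\|\le C\varepsilon^{-r}$. Put $\tau_0=(r+1)\mu_0^{-1}\varepsilon\ln(1/\varepsilon)$. On $[\tau_0,t^*)$ we then have $\|\zeta\|\le C\varepsilon$, and hence

$$|e_{ij}|\le C\varepsilon^{r+2-j},\qquad|G(e_{i1})|\le C\varepsilon,\qquad|h_i-\hat h_i|\le C\varepsilon^2.\tag{16}$$

Since $\chi_0=0$, we have $v=0$ on $[0,t_1)$. Thus $|\dot h_i|\le2M$ before time $\min\{t^*,T\}$. For small $\varepsilon$ it follows that $\tau_0<\min\{t^*,T\}$ and

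$$|\hat h_i(\tau_0)-h_i(0)|\le2M\tau_0+C\varepsilon^2\le1 .\tag{17}$$

*Step 3: The network.* By (16), on $[\tau_0,t^*)$ the argument of the saturation in (13) is within $C\varepsilon$ of $\sum_jk_j\rho_{i,j+1}$. For small $\varepsilon$ the saturation is inactive there, and $\dot{\hat h}=v$.

The samples $\hat h(t_m)$ therefore follow the recursion of Lemma 1 with $H_1=\hat h(\tau_0)$. On $[t_m,t_{m+1}]$, the vector $\hat h$ lies on the segment from $H_m$ to $H_{m+1}$. Consequently, on $[\tau_0,t^*)$ and for small $\varepsilon$,

$$\|h\|_\infty\le C_h+1+\bar\alpha\beta_0+C\varepsilon^2\le\bar H-\tfrac12 .$$

Suppose $t^*<\infty$. The solution is bounded, so it extends past $t^*$, and $\|h\|_\infty<\bar H$ near $t^*$. The value of $v$ just after $t^*$ is determined by samples taken up to $t^*$, so Lemma 1 bounds it by $\bar v$. This contradicts the definition of $t^*$. Hence $t^*=\infty$, and the first statement follows.

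*Step 4: The limit.* By Lemma 1 and Assumption A4, $\hat h_i(t)\to h^*=\frac1N\sum_j\hat h_j(\tau_0)$. This number is fixed before time $T$, so it does not depend on the attack. Put $y^*=h^*/k_1$. The first bound follows from (2) and (16), because $k$ is Hurwitz. The second follows from (17). ∎

## Appendix C: Proof of Theorem 3

Let $\varphi_t$ be the flow of $f$, and let $\partial_j=\partial/\partial\rho_j$. System (15) then reads $\dot X=f(X)+\omega\,\partial_r$.

**Lemma 3:** *Under Assumption A7, $\mathcal B$ is open and $\Theta$ is analytic on $\mathcal B$. Each $Y\in\mathcal M$ has a neighborhood $U\subset\mathcal B$ on which, for some $C,\mu>0$,*

$$\|\varphi_t(X)-\Theta(X)\|\le Ce^{-\mu t}\,\mathrm{dist}(X,\mathcal M),\qquad t\ge0.\tag{18}$$

*Proof:* Choose analytic coordinates $x=(x_1,x_2)$ centered at $Y$ in which $\mathcal M=\{x_2=0\}$. Since $f$ vanishes on $\mathcal M$,

$$\dot x_1=A_1(x)x_2,\qquad\dot x_2=A_2(x)x_2,$$

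with analytic matrices $A_1,A_2$. By Assumption A7, $A_2(0)$ is Hurwitz. Let $P>0$ solve $A_2(0)^{\rm T}P+PA_2(0)=-I$.

Extend the system holomorphically to a complex ball so small that $x_2^*Px_2$ decays exponentially inside it. Since $\|\dot x_1\|\le C\|x_2\|$, solutions starting in a smaller ball never leave it and satisfy $\|\dot x(t)\|\le Ce^{-\mu t}\|x_2(0)\|$. This gives (18).

It also shows that the holomorphic maps $\varphi_t$ converge uniformly, so $\Theta$ is analytic near $Y$. The global statements follow from $\Theta=\Theta\circ\varphi_t$. ∎

*Proof of Theorem 3:* For $w\in C_c^\infty(0,1)$, let $P_w(X,\lambda)$ be the state reached from $X$ at time $1$ under $\omega=\lambda w$. The permanent displacement caused by this pulse is

$$S_w(X,\lambda)=\Theta(P_w(X,\lambda))-\Theta(X).$$

Solutions depend analytically on the initial state and on $\lambda$. Hence $S_w$ is analytic on its open domain, which contains $\mathcal B\times\{0\}$, and $S_w(X,0)=0$. For $Y\in\mathcal M$, expand

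$$S_w(Y,\lambda)=\sum_{p\ge1}a_{w,p}(Y)\lambda^p .$$

The coefficients are analytic on $\mathcal M$. We consider two cases.

*Case 1): Some $a_{w,p}$ is not identically zero.* Fix such a $w$ and the least such $p$, and write $a=a_{w,p}$. Since $\mathcal M$ is connected, the set $\{a\ne0\}$ is open and dense. Fix $Y$ in it.

Choose a unit vector $o$ and $\sigma,c_0>0$ such that $\mathcal K=\{Y'\in\mathcal M:\|Y'-Y\|\le2\sigma\}$ is a compact subset of $U$ on which $o^{\rm T}a\ge2c_0$. Start at $Y$ and repeat the pulse $\lambda w$ with period

$$T_\lambda=1+(p+1)\mu^{-1}\ln(1/\lambda).$$

Let $X_m=X(mT_\lambda)$ and $Y_m=\Theta(X_m)$.

Suppose $Y_m\in\mathcal K$ and $\|X_m-Y_m\|\le\lambda^{p+1}$, as is true for $m=0$. At the end of the next pulse the state is within $C\lambda$ of $Y_m$. For small $\lambda$, (18) then gives $\|X_{m+1}-Y_{m+1}\|\le C\lambda^{p+2}\le\lambda^{p+1}$. Moreover,

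$$Y_{m+1}-Y_m=S_w(X_m,\lambda)=\lambda^pa(Y_m)+O(\lambda^{p+1}),$$

uniformly over $\mathcal K$. Thus $o^{\rm T}(Y_{m+1}-Y_m)\ge c_0\lambda^p$ for small $\lambda$.

It follows that $Y_m$ leaves $\mathcal K$ within $1+2\sigma/(c_0\lambda^p)$ periods, and at that moment $\|X_m-Y\|>\sigma$. Taking $\lambda=\delta/\|w\|_{C^1}$ gives the first alternative.

*Case 2): All $a_{w,p}$ vanish identically.* Fix $Y\in\mathcal M$. We proceed in four steps.

*Step 1: Small disturbances leave no trace.* Choose $\delta_0>0$ so that every measurable $\omega$ with $|\omega|\le\delta_0$ keeps the solution from $Y$ in a fixed compact subset of $\mathcal B$ during $[0,1]$. If $w\in C_c^\infty(0,1)$ and $|w|\le\delta_0$, then $S_w(Y,\cdot)$ is analytic on $[-1,1]$ and has zero Taylor series. Hence $\Theta(P_w(Y,1))=Y$.

By $L^1$ approximation and Gronwall's inequality, the same holds for piecewise constant $w$ with $|w|\le\delta_0$. Let $V_j=f+\omega_j\partial_r$ with constants $|\omega_j|\le\delta_0$, and denote the flow of $V_j$ by $\varphi^{V_j}$. Since undisturbed motion preserves $\Theta$,

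$$\Theta\big(\varphi^{V_m}_{\tau_m}\circ\dots\circ\varphi^{V_1}_{\tau_1}(Y)\big)=Y\qquad\text{whenever }\tau_j\ge0,\ \textstyle\sum_j\tau_j\le1 .$$

Differentiating once in each $\tau_j$ at zero gives $(V_1\cdots V_m\Theta)(Y)=0$, where vector fields act as derivations. This expression is a polynomial in $\omega_1,\dots,\omega_m$, so each of its coefficients vanishes:

$$(W_1\cdots W_m\Theta)(Y)=0\qquad\text{for all }m\ge1,\ W_j\in\{f,\partial_r\}.\tag{19}$$

*Step 2: An invariant set.* We use the output-invariance argument of geometric control [19]. In the ring of analytic functions on $\mathcal B$, let $\mathcal I$ be the ideal generated by the components of $\Theta-Y$ and of all the functions $W_1\cdots W_m\Theta$. Let $Z_Y$ be its zero set. This set is closed in $\mathcal B$, contains $Y$ by (19), and satisfies $\Theta=Y$ on it.

Call an analytic vector field $V$ on $\mathcal B$ *admissible* if $V\mathcal I\subseteq\mathcal I$. By the Leibniz rule, $f$ and $\partial_r$ are admissible. So are Lie brackets of admissible fields and their combinations with analytic coefficients.

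The flow of an admissible field preserves $Z_Y$ while it stays in $\mathcal B$. Indeed, for $X\in Z_Y$ and $\vartheta\in\mathcal I$, the analytic function $t\mapsto\vartheta(\varphi_t^V(X))$ has derivatives $(V^m\vartheta)(X)=0$ at zero. It follows that $Z_Y$ is invariant under piecewise constant disturbances of any size. By approximation, it is also invariant under continuous ones.

*Step 3: The initial state leaves no trace.* Because $\Phi$ and $\Psi$ depend on $\rho$ only through $\rho_1$,

$$[\partial_j,f]=\partial_{j-1}+(\partial_jF)\,\partial_r,\qquad2\le j\le r .$$

By downward induction, all of $\partial_1,\dots,\partial_r$ are admissible. For each fixed $\eta$, the set $\{\rho:(\rho,\eta)\in Z_Y\}$ is therefore both open and closed in $\{\rho:(\rho,\eta)\in\mathcal B\}$. In particular, $\mathcal X_Y\times\{\eta^Y\}\subset Z_Y$. Together with Step 2, this proves $\Theta(X(t))=Y$.

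For the last statement of the theorem, take a product of balls contained in $\mathcal B$ and centered at $Y_0\in\mathcal M$. Let $\xi(\eta)$ be the output component of $\Theta(\rho^{Y_0},\eta)$. A solution that starts at $Y\in\mathcal M$ and stays in this product remains in $Z_Y$. The point $(\rho^{Y_0},\eta(t))$ then also lies in $Z_Y$, so $\xi(\eta(t))=y(0)$.

*Step 4: The point $Y$ is held.* Start at $Y$ and use the coordinates of Lemma 3. While the state stays in a small neighborhood of $Y$,

$$\tfrac d{dt}\,x_2^{\rm T}Px_2\le-\tfrac12\|x_2\|^2+C\|x_2\|\,|\omega| ,$$

so $\|x_2\|\le C\sup|\omega|$. Since $\Theta(X(t))=Y$, estimate (18) at time zero gives

$$\|X(t)-Y\|\le C\|x_2(t)\|\le C\sup|\omega| .$$

For small disturbances the state thus never leaves the neighborhood, and $Y$ is held. This establishes the second alternative.

The two alternatives exclude each other, because the first provides points that are not held. ∎
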